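# A Short Proof of a Corrected Convergence Theorem for Sparsity Maximization in Non-Negative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Heiler and Schnörr (JMLR 7, 2006) state that their sparsity-maximization algorithm converges to a first-order point of sparsity-constrained non-negative matrix factorization. We show that the statement is false as printed, and prove it in corrected form. Assume that the sparsity intervals have positive length and that the Gram matrices of the factors stay uniformly positive definite. A short, elementary argument shows that every feasible cluster point satisfying an explicit non-degeneracy condition is a first-order point. If all iterates are feasible, the Łojasiewicz inequality gives convergence of the whole sequence to that point. After one function in the algorithm is exchanged, feasibility is automatic, and so is non-degeneracy unless a lower sparsity bound takes one of finitely many values.

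**Keywords:** non-negative matrix factorization, sparsity, reverse-convex constraints, first-order conditions, convergence

## 1. Introduction

Hoyer (2004) proposed to control the sparseness of a non-negative matrix factorization (NMF) through a ratio of $\ell_1$- and $\ell_2$-norms. Building on Tuy (1987), Heiler and Schnörr (2005, 2006) treat this problem by sequences of cone programs. Their main convergence result is Proposition 10 of the 2006 paper: the *sparsity-maximization algorithm (SMA)* converges to a point that satisfies the first-order optimality conditions.

The published argument, the only one we know of, has four gaps. It takes the sparseness measure to be convex, although only its sublevel sets are. It takes the feasible set to be bounded, although this set is a cone. It does not exclude a zero multiplier for the objective. Finally, it treats only a subsequence. The statement itself needs correction: the SMA can stop at an infeasible point, and it can stall at a vector whose non-zero entries are all equal.

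We exclude these two failures and read the original rank assumption uniformly along the run. The first-order conditions then follow from a single observation (Proposition 2): in the limit, the output of the first step and the current iterate minimize the same strictly convex function over the same convex set. This argument concerns the unmodified algorithm. It needs neither convexity of the sparseness measure nor the original assumption that the lower sparsity bounds are essential. A separate, longer argument proves convergence of the whole sequence when the iterates are feasible (Proposition 4).

Passing to the limit in one iteration is the classical method of Zangwill (1969), and we move between the two factors as in Bertsekas (1999, Prop. 2.7.1). The closest general convergence theory is that of Bolte and Pauwels (2016). It requires convex inner approximations that reproduce the normal cone of the feasible set. The trust regions of the SMA can shrink to points and do not have this property.

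**Organization.** Section 2 states the problem and the assumptions. Section 3 describes the constraints and the optimality conditions. Section 4 contains the algorithm and the convergence proofs, and Section 5 the counterexamples. Section 6 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $e$ for the vector of ones, and $e_i$ for the unit vectors. The rows of $X,Y,Z,U,H$ are $x_j,y_j,z_j,u_j,h_j$. The gradient with respect to row $j$ is $\nabla_j$, and $N_Q$ is the normal cone of a convex set $Q$.

## 2. The NMF Optimization Problem

### 2.1 Sparsity-Constrained NMF

The sparseness of a non-zero vector $x\in\mathbb R^n_+$ is

$$\operatorname{sp}(x)=\frac{\sqrt n-e^\top x/\|x\|}{\sqrt n-1}.\tag{1}$$

Derivatives of $\operatorname{sp}$ refer to this formula. Given $V\in\mathbb R_+^{m\times n}$ with $m,n\ge2$, we seek $W\in\mathbb R_+^{m\times r}$ and $H\in\mathbb R_+^{r\times n}$ solving

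$$\min\ f(W,H)=\|V-WH\|^2\quad\text{s.t.}\quad s_w^{\min}\le\operatorname{sp}(w_j)\le s_w^{\max},\quad s_h^{\min}\le\operatorname{sp}(h_j)\le s_h^{\max}\tag{2}$$

for all columns $w_j$ and rows $h_j$. The four bounds lie in $[0,1]$. Transposition exchanges the factors, so we state everything for $H$.

### 2.2 Assumptions

We assume throughout:

1. There is $\mu>0$ such that $W^\top W\succeq\mu I$ and $HH^\top\succeq\mu I$ at all iterates.
2. $s_w^{\min}<s_w^{\max}$ and $s_h^{\min}<s_h^{\max}$.

Heiler and Schnörr assume positive definiteness without saying at which points. For bounded iterates, which their proof presupposes, Assumption 1 means that it holds at the iterates and at their cluster points. Their third assumption is that every global optimum of (2) without the lower sparsity bounds violates one of these bounds. We do not use it.

## 3. Sparsity Constraints and Optimality

### 3.1 Cones and Tangents

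Put $s=s_h^{\min}$, $\bar s=s_h^{\max}$, $c=c_h=\sqrt n-(\sqrt n-1)s$, and

$$G(x)=\|x\|-e^\top x/c,\qquad C=\{G\le0\},\qquad K=\{0\}\cup\{x\ge0:\operatorname{sp}(x)\le\bar s\}.\tag{3}$$

Both $C$ and $K$ are closed convex cones. Let $Q$ be the set of $r\times n$ matrices with all rows in $K$. A matrix in $Q$ is feasible exactly when its rows are non-zero and satisfy $G\ge0$.

The algorithm linearizes a function $g$. We treat two choices together:

- the *original SMA*, with $g=\operatorname{sp}-s$;
- the *convex variant*, with $g=G$.

The second is the usual inner approximation of a reverse-convex constraint (see Marks and Wright, 1978). The two functions differ by the smooth positive factor $c/((\sqrt n-1)\|x\|)$. Given $X\in Q$ without zero rows, define

$$\ell_j(u)=g(x_j)+\langle\nabla g(x_j),u-x_j\rangle,\qquad \varphi(U)=\min_j\ell_j(u_j).\tag{4}$$

The function $\varphi$ is concave.

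A vector is *flat* if its non-zero entries are all equal. For the original SMA, a feasible $X$ is *regular* if no row of sparseness below $\bar s$ is flat. For the convex variant, we ask this only of rows of sparseness exactly $s$. A pair $(W,H)$ is regular if both $W^\top$ and $H$ are.

**Proposition 1** *Let $X$ be feasible, and let $Y\in Q$ have no zero row.*

*(a) With $\gamma_j=\|y_j\|/\|x_j\|$ for the original SMA and $\gamma_j=1$ for the convex variant,*

$$\ell_j(y_j)-\ell_j(x_j)\le\gamma_j\,\big(g(y_j)-g(x_j)\big).\tag{5}$$

*(b) If $x_j$ is not flat and its $i$-th entry is largest, then $\partial_i g(x_j)>0$.*

*(c) If $X$ is regular and some row of $Y$ lies in $C$, then $\varphi(S)>\varphi(Y)$ for some $S\in Q$.*

**Proof** Write $c_x=e^\top x/\|x\|$, so that $(\sqrt n-1)\|x\|\,\nabla\operatorname{sp}(x)=c_x\,x/\|x\|-e$. This vector is orthogonal to $x$. By Cauchy–Schwarz, its inner product with $y$ is at most $(c_x-c_y)\|y\|$. This gives (a) for the original SMA. For $G$, (a) is convexity.

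For $x=x_j$ in (b) we have $\|x\|^2<\|x\|_\infty\, e^\top x$. Hence $\|x\|_\infty/\|x\|>1/c_x\ge1/c$, which proves (b) for both choices of $g$.

For (c) we need, for every $j$, a vector $u\in K$ with $\ell_j(u)>\varphi(Y)$. Suppose $x_j$ is not flat and $\operatorname{sp}(x_j)<\bar s$. Then $x_j+\tau e_i\in K$ for small $\tau>0$. By (b) and $\langle\nabla g(x_j),x_j\rangle\ge0$, the function $\ell_j$ tends to $+\infty$ along the ray through this point.

For the remaining $j$, take $u=x_j$, and apply (5) to a row $y_l\in C$. For the convex variant this gives $\varphi(Y)\le0<g(x_j)$. For the original SMA it gives $\varphi(Y)\le(1-\gamma_l)g(x_l)<\bar s-s=g(x_j)$. ■

### 3.2 Optimality Conditions

A feasible pair $(W,H)$ is a *first-order point* if there are $\lambda_j\ge0$ with

$$-\nabla_H\Big(f(W,H)-\sum_j\lambda_jG(h_j)\Big)\in N_Q(H),\qquad\lambda_jG(h_j)=0,\tag{6}$$

and the corresponding condition holds for $W$. Up to the sign convention for multipliers, these are conditions (27) of Heiler and Schnörr (2006).

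We use the convex multiplier rule (Rockafellar, 1970, Thm. 28.2). Let $x$ minimize a convex function $\psi$ over a convex set $D$, subject to finitely many affine constraints $l_j\ge0$ that some point of $D$ satisfies strictly. Then $x$ minimizes $\psi-\sum_j\lambda_jl_j$ over $D$ for some $\lambda_j\ge0$ with $\lambda_jl_j(x)=0$.

## 4. The Algorithm

### 4.1 Sparsity Maximization

An iteration on $H$ keeps $W$ fixed, and we abbreviate $f(W,\cdot)$ to $f$. It takes the current value $X$ of $H$ to a new value $Z$.

- **First step.** Choose any solution $Y$ of
$$\max\ \varphi(U)\quad\text{s.t.}\quad U\in Q,\quad f(U)\le f(X).\tag{7}$$
- **Second step.** With $\rho_j=\operatorname{dist}(y_j,C)$, let $Z$ solve
$$\min\ f(U)\quad\text{s.t.}\quad U\in Q,\quad\|u_j-y_j\|\le\rho_j\ \text{ for all }j.\tag{8}$$

For $g=\operatorname{sp}-s$, these are programs (38) and (40) of Heiler and Schnörr (2006). The algorithm starts at a feasible pair. It iterates on one factor until an iteration lowers $f$ by at most a fixed $\varepsilon>0$. It then switches to the other factor, keeping the current values, and so on.

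Let $p_k$ be the pair after $k$ iterations, and put $\delta_k=f(p_k)-f(p_{k+1})$. Since $f(X)\ge f(Y)\ge f(Z)$, the values $f(p_k)$ decrease to a limit $f^*$, and $\delta_k\to0$. Eventually, therefore, the factor changes after every iteration.

Assumption 1 gives $\sqrt\mu\,\|H\|\le\|WH\|\le\|V\|+\sqrt{f(p_0)}$. The same bound holds for $W$ and $Y$, so all these sequences are bounded.

Finally, $f(Y)-f(Z)=\langle\nabla f(Z),Y-Z\rangle+\|W(Y-Z)\|^2$, where the first term is non-negative because $Z$ solves (8). Thus

$$\langle\nabla f(Z),Y-Z\rangle\le\delta_k,\qquad\mu\|Y-Z\|^2\le\delta_k.\tag{9}$$

### 4.2 Convergence Properties: Cluster Points

**Proposition 2** *Under Assumptions 1 and 2, every feasible, regular cluster point $p^*=(W^*,H^*)$ of the original SMA or of the convex variant is a first-order point.*

**Proof** Take a subsequence $p_k\to p^*$ along which the same factor, say $H$, is updated, and along which $(X^k,Y^k,Z^k)\to(X,Y,Z)$. Thus $X=H^*$. Let $f=f(W^*,\cdot)$, which is strictly convex, and form $\ell_j$ and $\varphi$ at $X$. We have $f(X)=f(Y)=f^*$. By (9), $Y=Z$, so $Y$ has no zero row by Assumption 1.

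Let $B=\{j:y_j\in C\}$. The two steps yield

$$\varphi(U)\le\varphi(Y)\quad\text{for all }U\in Q\text{ with }f(U)<f(Y),\tag{10}$$

$$\langle\nabla_jf(Y),u-y_j\rangle\ge0\quad\text{for all }u\in K,\ j\notin B.\tag{11}$$

Indeed, the matrix $U$ in (10) is admissible in (7) for large $k$. In (11), the radius $\rho_j$ has a positive limit. Moving $y_j^k$ a small fixed fraction of the way to $u$ is therefore admissible in (8), and in the limit this move cannot bring $f$ below $f(Z)=f(Y)$.

We claim that *$Y$ minimizes $f$ over the convex set*

$$R=\{U\in Q:\ \ell_j(u_j)\ge\ell_j(y_j)\text{ for all }j\in B\}.$$

Otherwise $\langle\nabla f(Y),U-Y\rangle<0$ for some $U\in R$. By (11), this stays true when we reset $u_j=y_j$ for all $j\notin B$. In particular, $B\ne\emptyset$. Moving $U$ along the segment towards $Y$, we obtain $f(U)<f(Y)$ and $\varphi(U)\ge\varphi(Y)$. By (10), $U$ is then a local maximizer of $\varphi$ on $Q$, with value $\varphi(Y)$. By concavity it is a global maximizer, contrary to Proposition 1(c). This proves the claim.

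For $j\in B$ we have $g(y_j)\le0\le g(x_j)$, so $X\in R$ by (5). Since $f(X)=f(Y)$, strict convexity forces $X=Y$.

Hence $B$ is the set of active lower bounds at $X$, and $X$ minimizes $f$ over $Q$ subject to $\ell_j(u_j)\ge0$ for $j\in B$. By Proposition 1(c), these constraints can be satisfied strictly. On active rows, $\nabla g$ is a positive multiple of $\nabla G$. The multiplier rule therefore gives (6).

Moreover, $Z=X$ means that $p_{k+1}\to p^*$ along the subsequence. For large $k$, the iteration starting at $p_{k+1}$ updates $W$. The same argument gives the condition for $W$. ■

### 4.3 Convergence Properties: The Whole Sequence

We now make the preceding argument quantitative. We write $a\lesssim b$ if $a\le Mb$ for a constant $M$ that is independent of $k$ and of the test points.

**Proposition 3** *Under Assumptions 1 and 2, suppose all iterates are feasible and $p^*$ is a regular cluster point. Consider an iteration on $H$ with $k$ large and $p_k$ near $p^*$, and put $\delta=\delta_k$. Then, for all feasible $U$ near $H^*$,*

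$$\|Z-X\|^2\lesssim\delta,\qquad f(X)-f(U)\lesssim\delta+\|U-X\|^2.\tag{12}$$

**Proof** The preceding proof applies to every subsequence converging to $p^*$. We may therefore assume that $X,Y,Z$ are as close to $H^*$ as we wish. Put $d_j=\nabla_jf(Y)$.

Every $U$ admissible in (8) satisfies $\langle\nabla f(Z),Y-U\rangle\le\langle\nabla f(Z),Y-Z\rangle$. Both parts of (9) then give

$$\langle d_j,y_j-u\rangle\lesssim\delta+\sqrt\delta\,\|u-y_j\|\qquad\text{for }u\in K,\ \|u-y_j\|\le\rho_j.\tag{13}$$

We remove the restriction on the radius by showing that

$$\langle d_j,y_j-u\rangle\lesssim\delta+\sqrt\delta\,\|u-y_j\|+E\tag{14}$$

in two cases: for $u=x_j$ with $E=0$, and for feasible $u$ near $h_j^*$ with $E=\|y_j-x_j\|^2+\|u-x_j\|^2$. If $h_j^*\notin C$, then $\rho_j$ is bounded away from zero, and (13) suffices.

Let $h^*_j\in C$. Then $\rho_j$ and $\varphi(Y)$ are close to zero. On the other hand, $\sup_Q\varphi$ exceeds a positive constant, by Proposition 1(c) at $H^*$ and continuity. It follows that $y_j$ minimizes $\langle d_j,u\rangle$ over all $u\in K$ with $\ell_j(u)\ge\ell_j(y_j)$. Otherwise a small move of row $j$ would give a solution of (7) with $f<f(X)$, and by concavity this solution would maximize $\varphi$ on all of $Q$.

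Let the $i$-th entry of $h_j^*$ be largest. By regularity and Proposition 1(b), $\partial_ig(x_j)$ exceeds a positive constant. Since $s<\bar s$, we have $y_j\pm\tau e_i\in K$ for $\tau$ in a fixed interval $[0,\tau_0]$. So the multiplier rule gives $\lambda\ge0$ with

$$\langle d_j,y_j-u\rangle\le\lambda\big(\ell_j(y_j)-\ell_j(u)\big)\qquad\text{for all }u\in K.\tag{15}$$

Taking $u=y_j+\tau_0e_i$ shows $\lambda\lesssim\langle d_j,e_i\rangle\lesssim1$. Taking $u=y_j-\tau e_i$ in (13) then shows

$$\lambda\tau\lesssim\delta+\sqrt\delta\,\tau\qquad\text{for }0\le\tau\le\rho_j.\tag{16}$$

Since $g$ is smooth near $h_j^*$ and non-positive on $C$, we have $g(y_j)\lesssim\rho_j$. Hence $\ell_j(y_j)-\ell_j(u)\lesssim\rho_j+E$. In the first case this follows from (5) and $g(x_j)\ge0$, and in the second from Taylor's formula and $g(u)\ge0$. We also have $\ell_j(y_j)-\ell_j(u)\lesssim\|u-y_j\|$. Now (15), together with (16) for $\tau=\min\{\rho_j,\|u-y_j\|\}$, proves (14).

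Summing the first case of (14) over $j$ gives

$$\mu\|X-Y\|^2\le f(X)-f(Y)+\langle\nabla f(Y),Y-X\rangle\lesssim\delta+\sqrt\delta\,\|X-Y\|.$$

Thus $\|X-Y\|^2\lesssim\delta$, and (9) gives the first part of (12). By convexity, $f(X)-f(U)\le\delta+\langle\nabla f(Y),Y-U\rangle$. Summing the second case of (14) gives the second part. ■

We use the Łojasiewicz inequality in the following form (Bolte, Daniilidis and Lewis, 2007, Thm. 3.1). Let $f$ be a polynomial, $F$ a closed semialgebraic set, and $p^*\in F$. Let $\iota_F$ be $0$ on $F$ and $+\infty$ elsewhere. Then there is $\theta\in[\frac12,1)$ such that

$$|f(q)-f(p^*)|^\theta\lesssim\|\xi\|\tag{17}$$

for all $q\in F$ near $p^*$ and all Fréchet subgradients $\xi$ of $f+\iota_F$ at $q$.

The passage to a nearby, almost stationary point in the next proof is a known device (see Drusvyatskiy, Ioffe and Lewis, 2021). So is the final summation (see Attouch and Bolte, 2009).

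**Proposition 4** *Under Assumptions 1 and 2, suppose all iterates of the original SMA or of the convex variant are feasible and $p^*$ is a regular cluster point. Then $p_k\to p^*$, and $p^*$ is a first-order point.*

**Proof** The point $p^*$ is feasible, so Proposition 2 applies. Let $F$ be the closure of the feasible set. Take $k$ large with $p_k=(W,H)$ near $p^*$ and, say, $p_{k+1}=(W,Z)$. Put $\Delta=\delta_k+\delta_{k+1}$. For $q=(W',H')\in F$ near $p^*$, smoothness of $f$ gives

$$f(p_k)-f(q)=[f(W,H)-f(W,H')]+[f(W,Z)-f(W',Z)]+O(\|W'-W\|\,\|H'-Z\|).$$

Applying (12) to both iterations, we obtain a constant $M>0$ with

$$f(p_k)-f(q)\le M\big(\Delta+\|q-p_k\|^2\big).\tag{18}$$

The left side never exceeds $f(p_0)$. After we enlarge $M$ and confine $p_k$ to a smaller neighborhood, (18) therefore holds for all $q\in F$.

Let $q$ minimize $f(q)+2M\|q-p_k\|^2$ over $F$. Then $2M\|q-p_k\|^2\le f(p_k)-f(q)$. With (18), this gives $\|q-p_k\|^2\le\Delta$ and $f(p_k)-f(q)\le2M\Delta$. Moreover, $4M(p_k-q)$ is a Fréchet subgradient of $f+\iota_F$ at $q$. For $a_k=f(p_k)-f^*$, inequality (17) yields $a_k^\theta\lesssim\sqrt\Delta+\Delta^\theta\lesssim\sqrt\Delta$.

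Since $\Delta=a_k-a_{k+2}$, the concavity of $t^{1-\theta}$ and (12) give, for $\Delta>0$,

$$\|p_{k+1}-p_k\|+\|p_{k+2}-p_{k+1}\|\lesssim\sqrt\Delta\lesssim\Delta/a_k^{\theta}\lesssim a_k^{1-\theta}-a_{k+2}^{1-\theta}.$$

For $\Delta=0$, both ends vanish. Start at an index where $\|p_k-p^*\|$ and $a_k$ are small enough. By induction and telescoping, the iterates never leave the neighborhood and their path has finite length. They therefore converge, and the limit is the cluster point $p^*$. ■

**Corollary 5** *Under Assumptions 1 and 2, suppose that neither $c_h^2$ nor the corresponding number $c_w^2$ is an integer. Then the convex variant converges to a first-order point.*

**Proof** If $X$ is feasible, then $G(y_j)\ge\ell_j(y_j)\ge\varphi(Y)\ge\varphi(X)\ge0$. The balls in (8) then lie in $\{G\ge0\}$, so all iterates are feasible. A flat vector of sparseness $s$ would have exactly $c^2$ non-zero entries, so every feasible point is regular. A cluster point exists by boundedness, and Proposition 4 applies. ■

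## 5. Counterexamples

Neither regularity nor feasibility can be deleted from Proposition 2. In both examples the upper sparsity bounds are $1$, and every lower bound is active at the start. Assumptions 1 and 2 hold, as does the third assumption recalled in Section 2.2.

### 5.1 Stalling at a Flat Vector

Let $m=n=3$, $r=1$, $c_w=c_h=\sqrt2$ and $V=2ee^\top$. Without the lower bounds, both optimal factors are multiples of $e$, so both violate these bounds.

Start at $W^\top=H=(1,1,0)$. For either choice of $g$, the gradient $\nabla g$ there is a negative multiple of $e_3$. Hence $\varphi\le0$ on $Q$, and $Y=X$ is a solution of (7). With this choice the radius in (8) is zero, and neither factor ever moves.

Since $Q$ is a cone and $G$ is homogeneous, (6) implies $\langle\nabla_Hf,H\rangle=0$. Here, however, $\langle\nabla_Hf,H\rangle=2\langle WH-V,WH\rangle=-8$.

### 5.2 Convergence to an Infeasible Point

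The first example uses a choice among several solutions of (7). In the next one, which concerns the original SMA, every subproblem has a unique solution.

Let $m=4$, $n=3$, $r=2$, $c_w=7/5$, $c=c_h=7/\sqrt{27}$ and $\varepsilon\le1$. For small $\eta>0$, put

$$W^\top=\frac15\begin{pmatrix}3&4&0&0\\0&0&3&4\end{pmatrix},\quad T=\begin{pmatrix}20&4&4\\3\eta&0&4\eta\end{pmatrix},\quad H^0=\begin{pmatrix}20&4&4\\1&5&1\end{pmatrix},\quad V=WT.$$

Start at $(W,H^0)$ with an iteration on $H$. We have $f(W,H)=\|H-T\|^2$. The second row $t_2$ of $T$ is infeasible, because $7/5>c$.

In any exact non-negative factorization $V=W'H'$ with $r=2$, the rows of $H'$ lie in the row space of $T$, and $t_2$ is a non-negative combination of them. The zero entry of $t_2$ forces one of them to be a multiple of $t_2$. So the third assumption holds.

Rescale $g$ to $c-e^\top x/\|x\|$, which does not affect the algorithm. Put $\alpha=4\sqrt2/27$, $\nu=(2,-5,-5)/\sqrt{54}$ and $\nu'=(-5,2,-5)/\sqrt{54}$. Then $\nu$ and $\nu'$ are the outer unit normals of $C$ at the rows of $H^0$, and

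$$\ell_1(u)=\tfrac\alpha4\langle\nu,u\rangle,\qquad\ell_2(u)=\alpha\langle\nu',u\rangle.$$

*First iteration.* Define $\beta,\sigma>0$ by $\beta=8\sigma/\sqrt{54}$ and $\beta^2+\sigma^2=27-14\eta$. Let $y_1=t_1+\beta\nu$ and $y_2=\sigma e_2$. For small $\eta$, the matrix $Y$ is the projection of $T$ onto $\{U\ge0:\varphi(U)\ge\alpha\beta/4\}$. Since $f(Y)=f(H^0)$, it is the unique solution of (7).

The radii in (8) are $\beta$ and $2\sigma/\sqrt{54}$. Hence $z_1=t_1$, and $z_2=(1-2/\sqrt{54})\,\sigma e_2+O(\eta)$. The objective falls from about $27$ to less than $7$, so $H$ is updated again.

*Second iteration.* The function $\ell_1$ is unchanged. Its unique maximizer subject to $f(U)\le f(X)$ has the non-negative rows $y_1=t_1+\sqrt{f(X)}\,\nu$ and $y_2=t_2$. There, $\ell_1(y_1)<\alpha\sqrt7/4<0.14$. For the new tangent $\ell_2$ we have $\ell_2(t_2)\to g(e_2)=c-1>0.34$ as $\eta\to0$. So this $Y$ is the unique solution of (7).

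The first radius is now $\sqrt{f(X)}$, and therefore $Z=T$. From here on $f=0$, so (7) admits only the current point, for either factor. The algorithm stays at the infeasible pair $(W,T)$. It has visited three pairs, all with factors of full rank, so Assumption 1 holds.

## 6. Conclusion

The convergence statement of Heiler and Schnörr does not hold as printed. Under Assumptions 1 and 2, one convexity argument shows that the feasible, regular cluster points of their algorithm are first-order points. If the iterates stay feasible, one such cluster point is already the limit of the whole sequence. Linearizing $G$ in place of $\operatorname{sp}$ leaves the form of both cone programs unchanged. Under the same two assumptions, it restores the full published conclusion whenever $c_w^2$ and $c_h^2$ are not integers.
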